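# The Size of the Free Lunch on the Discrete Lipschitz Class

Claude

*Autonomous unpublished manuscript*

## Abstract

The No-Free-Lunch theorem fails on the discrete Lipschitz class, which consists of the integer-valued functions on a graph that change by at most $K$ along each edge. How much this helps in locating an optimum on a general graph has remained unknown. In this paper, we determine the average optimization time on the hardest search space. For fixed $K$ and every connected graph with $n$ vertices, a global minimum can be found with at most $(1+o(1))\,n\ln\ln n/\ln n$ evaluations on average over the class, and there are graphs on which no algorithm does better. The leading constant is exactly 1 for every fixed $K$. For arbitrary $K$, the answer is $\Theta(n\min\{1,\ln(K\ln n)/\ln n\})$. When the codomain is wide, $K$ may be replaced by the maximum degree. Consequently, for finely resolved objective values, random search is beaten by an unbounded factor on every connected graph of maximum degree $n^{o(1)}$. For fixed $K$, a simple polynomial-time algorithm attains the optimal order and also certifies its answer.

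## 1 Introduction

According to the No-Free-Lunch (NFL) theorem of Wolpert and Macready [1], all non-repeating black-box algorithms tie when their performance is averaged over all functions. The tie persists exactly on the classes that are closed under permutation [2], and a bound on steepness generally destroys this closure [3]. Christensen and Oppacher [4] and Whitley and Rowe [5] exhibited threshold-based algorithms that gain from such structure. Jiang and Chen [6] then asked how general a search heuristic can be if nothing is assumed except that neighbors have similar values. They introduced the discrete Lipschitz class (DLC) on an arbitrary connected graph and proved that a suitably tuned subthreshold-seeker visits more good points than random search. They regarded the time to locate the optimum as unlikely to be analyzable over so broad a class, and measured it experimentally on paths.

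Other studies leave this quantity open. Lipschitz optimization in the tradition of Piyavskii [7] and Shubert [8] now offers dominance over random search [9] and sharp instance-dependent bounds [10, 11], but these results do not say what a typical instance on a graph costs. Worst-case analysis gives nothing sublinear, since every nontrivial DLC contains all needle-in-a-haystack functions. The average case is understood in one dimension: Odlyzko [12] showed that determining the maximum of a simple random walk takes $\Theta(\sqrt n)$ probes, and the limit law was found in [13]. That saving comes from the large fluctuations of a walk. On other graphs the fluctuations have been studied in their own right [14], and on good expanders a typical Lipschitz function is almost flat [15]. To our knowledge, no $o(n)$ bound valid for all graphs was known, even for $K=1$.

This study proves such a bound and shows that it is the best possible. For fixed $K$, the average optimization time on the hardest connected graph with $n$ vertices is
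$$(1+o(1))\,\frac{n\ln\ln n}{\ln n}.$$
We also determine its order for every $K$, and we show that a sublinear time is guaranteed on wide codomains exactly when $K$ or the maximum degree is $n^{o(1)}$.

The upper bounds rest on one structural fact. If a vertex is unlikely to lie below a threshold, then the evidence against it is spread over many vertices, so a sparse random sample collects a proportional share of that evidence. We prove this by combining the four functions theorem [16] with Edmonds' polymatroid argument [17]. The device of pressing a cone into a Lipschitz function and counting preimages is related to the one used by Benjamini, Yadin, and Yehudayoff [14] to bound the range from below.

Section 2 fixes the model and quotes two inequalities. Section 3 proves the structural results. Section 4 presents the algorithms and the upper bounds, and section 5 constructs search spaces on which these bounds are attained. Section 6 concludes.

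## 2 A brief review of DLC

Throughout, $G$ is a connected graph with vertex set $V$, $n=|V|\ge3$, maximum degree $\Delta$, distance $dis$, and neighborhoods $N(v)$. The parameters $K\ge1$ and $m\ge0$ are integers.

**Definition 1** (Discrete Lipschitz class [6])**.** *A function $f:V\to\mathbb Z$ is* Lipschitz *if $|f(u)-f(v)|\le K$ for every edge $uv$. The class $\mathcal L=\mathcal L(G,m,K)$ consists of the Lipschitz functions with values in $\{0,\dots,m\}$. We call the codomain* wide *if $m\ge4Kn$.*

An algorithm knows $G$, $m$, and $K$, and it may be adaptive and randomized. As usual in the NFL framework, only evaluations are charged, and a repeated request is answered from memory.

**Definition 2** (Optimization time)**.** *Let $\tau$ be the number of evaluations up to and including the first one at a global minimizer of $f$. For $f$ uniform on $\mathcal L$, let $Opt(G,m,K)$ be the least value of $E[\tau]$ over all algorithms. Let $Opt(n,K)$ be its supremum over all $m$ and all connected graphs with $n$ vertices.*

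**Example 3** (Random search)**.** *On a function with $M$ minimizers, random search takes $(n+1)/(M+1)$ evaluations in expectation. On a complete graph NFL holds [6], so random search is optimal on average. Thus no speed-up ratio can hold on all graphs, and a universal guarantee must be stated in terms of $n$.*

A wide codomain lets us work with functions up to an additive constant. For a nonempty $U\subseteq V$, let $\mathcal L_U$ be the finite set of all Lipschitz functions $g:V\to\mathbb Z$ with $\min_Ug=0$.

**Lemma 4.** *Suppose that the codomain is wide. Let $f$ be uniform on $\mathcal L$, $b=\min_Uf$, and $D=K\cdot diam(G)$.*

1. *$Prob\{f-b=g\}\le2/|\mathcal L_U|$ for every $g\in\mathcal L_U$.*
2. *$Prob\{D\le b\le m-D\}\ge1-2D/(m+1)\ge1/2$. Given any such value of $b$, the function $f-b$ is uniform on $\mathcal L_U$.*

*Proof.* Every $g\in\mathcal L_U$ satisfies $|g|\le D$. Hence $g+b\in\mathcal L$ for all integers $b\in[D,m-D]$, and for no $b$ outside $[0,m]$. Both claims follow by counting, since $m+1-2D\ge(m+1)/2$. □

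We use two known inequalities. All operations in them are coordinatewise, with $\wedge$ and $\vee$ denoting minimum and maximum.

**Theorem 5** ([16]; [18, 19])**.** *For finite sets $X,Y\subseteq\mathbb Z^V$, with $x$ ranging over $X$ and $y$ over $Y$,*
$$|X||Y|\le|\{x\wedge y\}|\cdot|\{x\vee y\}|,\tag{1}$$
$$|X||Y|\le\left|\left\{\left\lfloor\tfrac{x+y}2\right\rfloor\right\}\right|\cdot\left|\left\{\left\lceil\tfrac{x+y}2\right\rceil\right\}\right|.\tag{2}$$

These are Theorems 1.1 and 1.2 of [19] applied to indicator functions. Minima and maxima of Lipschitz functions are Lipschitz. Since $K$ is an integer, so are the floor and the ceiling of any convex combination.

## 3 Witnesses in the discrete Lipschitz class

### 3.1 Witness weightings

Suppose that $f$ has been evaluated on a nonempty set $A_0$. Let $\Omega$ be the set of members of $\mathcal L$ that agree with the observed values. In this subsection, $f$ is uniform on $\Omega$. Fix an integer threshold $\theta\ge0$, and put
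$$\phi_v(u):=\theta+K\,dis(u,v),\qquad p_v:=Prob\{f(v)\le\theta\}.$$
A vertex $u$ with $f(u)>\phi_v(u)$ is a witness that $f(v)>\theta$. We say that a set $A$ *clears* $v$ if it contains such a witness. The event that it does not is
$$\mathcal E_v(A):=\{f\in\Omega\mid f\le\phi_v\text{ on }A\}.$$

We call $v$ *live* if $A_0$ does not clear it. For live $v$ and any $f\in\Omega$, the function $f\wedge\phi_v$ belongs to $\Omega$. In particular, all the events $\mathcal E_v(A)$ are nonempty and $p_v>0$.

**Definition 6** (Witness weighting)**.** *A $(\lambda,W)$-*weighting *for a live vertex $v$ is a map $w:V\to[0,\lambda]$ such that, with $w(A):=\sum_{u\in A}w(u)$,*
$$w(V)\ge W\qquad\text{and}\qquad Prob\{\mathcal E_v(A)\}\le e^{-w(A)}\quad\text{for all }A\subseteq V.$$
*A live vertex that has no $(\lambda,W)$-weighting is* exceptional.

A weighting lets us treat evaluations as if they were independent tests of $v$. The cap $\lambda$ prevents the evidence from being concentrated on a few vertices.

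**Lemma 7.** *Let $v$ be live. If $Prob\{\mathcal E_v(V\setminus B)\}\le e^{\lambda|B|-W}$ for every $B\subseteq V$, then $v$ has a $(\lambda,W)$-weighting.*

*Proof.* Let $F(A):=-\ln Prob\{\mathcal E_v(A)\}$, so that $F\ge0$ and $F(\emptyset)=0$. If $f\in\mathcal E_v(A)$ and $g\in\mathcal E_v(A')$, then $f\wedge g\in\mathcal E_v(A\cup A')$ and $f\vee g\in\mathcal E_v(A\cap A')$. By (1),
$$F(A\cup A')+F(A\cap A')\le F(A)+F(A').$$

We now follow Edmonds [17]. Choose $w\in[0,\lambda]^V$ to maximize $w(V)$ subject to $w(A)\le F(A)$ for all $A$. Call $A$ tight if $w(A)=F(A)$. If $A$ and $A'$ are tight, then
$$F(A\cup A')\le w(A)+w(A')-w(A\cap A')=w(A\cup A'),$$
so their union is tight. The union of all tight sets is therefore tight; write it as $V\setminus B$. Every $u\in B$ has $w(u)=\lambda$, because otherwise $w(u)$ could be increased. Hence $w(V)=F(V\setminus B)+\lambda|B|\ge W$. □

**Theorem 8** (Evidence is spread out)**.** *Every live vertex $v$ has a $(\ln(2K+1),\ \ln(1/p_v))$-weighting.*

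*Proof.* Fix $B$, and partition $\Omega$ into cells according to the values outside $B$. The event $\mathcal E_v(V\setminus B)$ is a union of cells. Each of these cells contains a function $g$ with $g(v)\le\theta$, namely $f\wedge\phi_v$ for any $f$ in the cell.

Since $G$ is connected and $A_0\ne\emptyset$, the values on $B\setminus A_0$ can be assigned in an order in which each vertex has a neighbor whose value is already determined. A cell thus has at most $(2K+1)^{|B|}$ elements. Therefore $Prob\{\mathcal E_v(V\setminus B)\}\le(2K+1)^{|B|}p_v$, and Lemma 7 applies. □

The cap can be made independent of $K$ if the threshold is relaxed slightly.

**Lemma 9.** *Let $k\ge3$ be an integer, $W>0$, and $\eta=\lfloor2KW/k\rfloor$. A live vertex $v$ with $Prob\{f(v)\le\theta+\eta\}\le e^{-W}$ has a $(\ln k,W)$-weighting.*

*Proof.* The condition of Lemma 7 is trivial when $|B|\ge W$. Let $|B|<W$, and take a cell of $\mathcal E_v(V\setminus B)$ and its member $g$ as in the previous proof. The map
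$$f\mapsto\left\lfloor\frac{(k-1)g+f}{k}\right\rfloor=g+\left\lfloor\frac{f-g}{k}\right\rfloor$$
sends the cell into itself and is at most $k^{|B|}$-to-one. Within distance $|B|$ of $v$ there is a vertex at which $f$ and $g$ agree, so $f(v)-g(v)\le2K|B|$. Every image therefore has value at most $\theta+\eta$ at $v$. It follows that $Prob\{\mathcal E_v(V\setminus B)\}\le k^{|B|}e^{-W}$. □

### 3.2 Nearly optimal vertices

To use Lemma 9, we must show that few vertices lie just above the best values. We deduce this from the rarity of nearly extremal edges. For real-valued functions on graphs of bounded degree, such rarity was proved by Cohen-Alloro and Peled [20]. We need an integer version with polynomial dependence on $\Delta$.

**Lemma 10.** *Let $f$ be uniform on $\mathcal L_{\{r\}}$, and let $S\subseteq V\setminus\{r\}$ have size $s\ge1$. Then $Prob\{f|_S=x\}\le(32s\Delta/K)^s$ for every $x\in\mathbb Z^S$.*

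*Proof.* Write $\sigma(x)=Prob\{f|_S=x\}$. Applying (2) to the sets $\{f|_S=x\}$ and $\{f|_S=y\}$ gives
$$\sigma(x)\sigma(y)\le\sigma\left(\left\lfloor\tfrac{x+y}2\right\rfloor\right)\sigma\left(\left\lceil\tfrac{x+y}2\right\rceil\right).\tag{3}$$
For fixed $x$, each rounded midpoint is a $2^s$-to-one function of $y$. Taking square roots and summing with the Cauchy–Schwarz inequality, we get
$$\sqrt{\sigma(x)}\sum_y\sqrt{\sigma(y)}\le2^s.\tag{4}$$

The law of the difference of $f$ along an edge does not depend on the root $r$. It is symmetric and positive on $\{-K,\dots,K\}$. It is also log-concave, by (3) with one endpoint as the root and the other as $S$. It is therefore nonincreasing in the absolute value of the difference. So, for an integer $0\le t\le K$, this absolute value exceeds $K-t$ with probability at most $2t/(2K+1)\le t/K$.

Take $t=\lfloor K/(2s\Delta)\rfloor$. Let $\mathcal G$ be the event that every edge meeting $S$ has absolute difference at most $K-t$. By the union bound, $Prob\{\mathcal G\}\ge1/2$. On $\mathcal G$, adding any vector of $\{0,\dots,t\}^S$ to $f$ preserves the Lipschitz property. For a fixed value $y$ of $f|_S$, all the resulting functions are distinct. Thus $\sigma'(y):=Prob\{f|_S=y,\ \mathcal G\}\le(t+1)^{-s}$, and
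$$\sum_y\sqrt{\sigma(y)}\ge(t+1)^{s/2}\sum_y\sigma'(y)\ge\tfrac12(t+1)^{s/2}.$$
By (4), $\sigma(x)\le4^{s+1}(t+1)^{-s}\le(32s\Delta/K)^s$. □

**Lemma 11.** *Suppose that the codomain is wide, $\Delta\le n^{1/8}$, and $\eta$ is an integer with $0\le\eta\le K/(64\Delta^{17}\ln n)$. Given an integer $R\ge1$, call $v$* nearly optimal *if at most $R$ vertices have value at most $f(v)-\eta$. For $f$ uniform on $\mathcal L$, the expected number of nearly optimal vertices is at most $2(R+\ln n+1)n^{1/4}$.*

*Proof.* By Lemma 4, at the cost of a factor 2 we may take $f$ uniform among the Lipschitz functions modulo constants. Let $s=\lfloor\ln n/(8\ln\Delta)\rfloor$. Then
$$1\le s\le\ln n,\qquad\Delta^{2s}\le n^{1/4},\qquad\Delta^{-16s}\le1/n.$$
Call an edge steep if its absolute difference exceeds $K-\eta$. Let $C(v)$ be the component of $v$ in the graph of steep edges. Traversing trees by walks shows that $v$ lies in at most $\Delta^{2s}$ trees with $s$ edges, and in at most $\Delta^{2s}$ connected sets of at most $s$ vertices.

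By Lemma 10, all the edges of a given tree with $s$ edges are steep with probability at most
$$(2\eta)^s(32s\Delta/K)^s\le\Delta^{-16s}\le1/n.$$
So the expected number of vertices with $|C(v)|>s$ is at most $n^{1/4}$.

Now let $v$ be nearly optimal with $|C(v)|\le s$. Subtract $\eta$ from $f$ on $C(v)$. The result $f'$ is Lipschitz, because no edge leaving $C(v)$ is steep. At most $R+s$ vertices $u$ satisfy $f'(u)\le f'(v)$, and for a given $f'$ at most $R+s$ vertices $v$ have this property. The pair $(f,v)$ is determined by $f'$, $v$, and the set $C(v)$. Hence the expected number of such vertices is at most $(R+s)\Delta^{2s}\le(R+\ln n)n^{1/4}$. □

## 4 DLC and witness-seeker

### 4.1 The witness-seeker

As in the experiments of [6], our algorithm takes its threshold from an initial sample. It then continues to sample at random. It evaluates a vertex on purpose once that vertex has survived enough evidence.

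**Algorithm 1** (Witness-seeker)**.**

```
procedure WITNESS-SEEKER(λ, W)
    Evaluate a uniformly random set A0 of ⌈n / ln n⌉ vertices
    θ ← (least value on A0) − 1;  if θ < 0 then stop
    Fix a (λ,W)-weighting w_v for each live, non-exceptional v
    Evaluate all exceptional vertices
    A ← ∅
    while A ≠ V do
        Draw u uniformly from V, evaluate it, and add it to A
        for each v such that w_v(A) ≥ ln ln n for the first time do
            if A does not clear v then evaluate v
        end for
    end while
end procedure
```

The weightings depend only on $A_0$ and the values observed there, so computing them costs no evaluations. Let $X$ denote the number of exceptional vertices, with $X=0$ if $\theta<0$.

**Lemma 12.** *If $W>\ln\ln n$, the witness-seeker satisfies*
$$E[\tau]\le\frac{n(\ln\ln n+\lambda)}{W-\ln\ln n}+\frac{2n}{\ln n}+1+E[X].$$

*Proof.* Condition on $A_0$ and its values. If $\theta<0$, a minimizer has been found. Otherwise $f$ is uniform on $\Omega$ and independent of the draws. At most $n/\ln n+1+X$ evaluations precede the loop.

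For each weighted vertex $v$, let $t_v$ be the number of draws until $w_v(A)\ge\ln\ln n$. The set $A$ at that time is independent of $f$. By Definition 6, it fails to clear $v$ with probability at most $1/\ln n$. The inner loop therefore makes at most $n/\ln n$ evaluations in expectation over the entire run.

Before time $t_v$, a draw increases $w_v(A)$ in conditional expectation by
$$\frac{w_v(V)-w_v(A)}n\ge\frac{W-\ln\ln n}{n}.$$
At time $t_v$ we have $w_v(A)\le\ln\ln n+\lambda$. Optional stopping gives $E[t_v]\le n(\ln\ln n+\lambda)/(W-\ln\ln n)$.

Finally, fix $f$ and a minimizer $v^*$, and suppose that no minimizer is evaluated before the loop. Then $f(v^*)\le\theta$, so no set clears $v^*$. Thus $v^*$ is live and non-exceptional, and it is evaluated no later than in round $t_{v^*}$. The bound on $E[t_{v^*}]$ applies because the draws are independent of $f$. □

### 4.2 Witness-seeker on DLC

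**Theorem 13** (Free lunch on every graph)**.** *For every connected graph with $n\ge100$ vertices and all $m$ and $K$,*
$$Opt(G,m,K)\le n\,\frac{\ln\ln n+\ln(2K+1)+3}{\ln n-3\ln\ln n}+1.$$

*Proof.* Take $\lambda=\ln(2K+1)$ and $W=\ln n-2\ln\ln n$, which exceeds $\ln\ln n$ for $n\ge100$. By Theorem 8, an exceptional vertex has $p_v>e^{-W}=(\ln n)^2/n$.

For any fixed $f$, a random vertex outside $A_0$ is strictly better than all of $A_0$ with probability at most $1/(|A_0|+1)$, by exchangeability. Hence
$$E\Big[\sum_vp_v\Big]=E\big[|\{v\mid f(v)\le\theta\}|\big]\le\ln n.$$
So $E[X]\le n/\ln n$, and Lemma 12 completes the proof. □

This bound deteriorates when the objective values are finely resolved. The next one does not involve $K$.

**Theorem 14** (Free lunch at every resolution)**.** *There is an absolute constant $c_1$ such that, whenever the codomain is wide,*
$$Opt(G,m,K)\le c_1\,n\,\frac{\ln(\Delta\ln n)}{\ln n}.$$

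*Proof.* Since $Opt\le n$, we may assume that $n$ is large and $\Delta\le n^{1/8}$. Take
$$W=\tfrac14\ln n,\qquad k=\lceil32\Delta^{17}\ln^2n\rceil,\qquad\lambda=\ln k,\qquad R=\lceil\ln^2n\rceil.$$
Then $\eta=\lfloor2KW/k\rfloor$ satisfies the hypothesis of Lemma 11. By Lemma 9,
$$E[X]\le n^{1/4}\,E\big[|\{v\mid f(v)\le\theta+\eta\}|\big].$$

If more than $R$ vertices have value at most $\theta$, then $A_0$ misses the $R$ best vertices, with ties broken in a fixed order. This has probability at most $(1-R/n)^{|A_0|}\le1/n$. Otherwise, every $v$ with $f(v)\le\theta+\eta$ is nearly optimal. Lemma 11 now gives $E[X]=O(\sqrt n\ln^2n)$. Since $\lambda=O(\ln(\Delta\ln n))$, the theorem follows from Lemma 12. □

**Corollary 15** (Speed-up over random search)**.** *If the codomain is wide and $K\ge n^4$, then on every connected graph the average optimization time of random search exceeds that of the witness-seeker by a factor $\Omega(\ln n/\ln(\Delta\ln n))$.*

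*Proof.* By Lemmas 4 and 10, two given vertices have equal values with probability at most $64\Delta/K$. So the minimizer is unique with probability at least $1-32/n$, and random search takes $(1/2-o(1))n$ evaluations. Compare this with Theorem 14. □

For instance, the factor is $\Omega(\ln n/\ln\ln n)$ for grids, for bit strings under single flips, and for permutations under swaps.

### 4.3 A polynomial-time variant

The weightings may be expensive to compute. The following algorithm uses only distances, and the weightings appear only in its analysis.

**Algorithm 2** (Sample and prune)**.**

```
procedure SAMPLE-AND-PRUNE(ρ)
    Obtain A0 and θ as in Algorithm 1
    if θ ≥ 0 then
        Put each vertex in A independently with probability ρ, and evaluate A
        Evaluate every vertex that A0 ∪ A does not clear
    end if
    return the best vertex evaluated
end procedure
```

**Theorem 16** (Certified optimization)**.** *Algorithm 2 returns a global minimizer of every $f\in\mathcal L$. For an explicit $\rho$, its average total number of evaluations is $O(n\ln(K+1)\ln\ln n/\ln n)$. If the codomain is wide, $\ln(K+1)$ may be replaced by $\ln(\Delta\ln n)$.*

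*Proof.* A vertex better than all of $A_0$ is never cleared, so the output is correct.

Take $(\lambda,W)$ as in the proof of Theorem 13 or Theorem 14; the cases excluded there are trivial here as well. Then $\lambda\ge\ln3$ and $E[X]=O(n/\ln n)$. By concavity, $1-e^{-x}\ge2x/(3\lambda)$ on $[0,\lambda]$. A vertex with a weighting $w$ thus remains uncleared with probability at most
$$E\big[e^{-w(A)}\big]=\prod_u\big(1-\rho(1-e^{-w(u)})\big)\le\exp\Big(-\frac{2\rho W}{3\lambda}\Big).$$
Let $\rho=\min\{1,\,3\lambda\ln\ln n/(2W)\}$. If $\rho=1$, the claimed bound is trivial. Otherwise the last expression equals $1/\ln n$, and the expected total is $\rho n+O(n/\ln n)$. □

## 5 Hardest search spaces

We now show that these upper bounds are attained. A randomized algorithm is a mixture of deterministic ones, so it suffices to consider deterministic non-repeating algorithms.

### 5.1 Small Lipschitz constants

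Fix $\epsilon\in(0,1/10)$ and let $K\le(\ln n)^{\epsilon/2}$. All asymptotic statements below are uniform in $K$. Put
$$q=\frac1{K+1},\qquad\beta=-\ln(1-q),\qquad n_0=\left\lceil\frac n{(\ln n)^{2\epsilon}}\right\rceil.$$
Let $d$ be the largest integer with $n_0q(1-q)^d\ge1/\epsilon$, and let $r=\lfloor(n-n_0)/d\rfloor$.

The graph $G$ consists of a clique $U$, divided into $d$ parts of size $r$, and a set $C$ of $n-dr$ *candidates*. Each candidate is joined to one uniformly random vertex of each part, and all these choices are independent. Define
$$\gamma=q(1-q)^d,\quad\mu=\gamma|C|,\quad T=\left\lfloor(1-5\epsilon)\frac{n\ln\ln n}{\ln n}\right\rfloor,\quad a=\left\lceil\frac{(1-3\epsilon)\ln\ln n}\beta\right\rceil.$$
For large $n$, we have $1/\epsilon\le\mu\le3/\epsilon$, $\beta d=(1+o(1))\ln n$, $d\le\ln^2n$, and $e^{\beta a}\le2(\ln n)^{1-3\epsilon}$. Also $a\to\infty$, and
$$|C|=o(q^2n),\qquad T/r\le(1-\epsilon)a,\qquad T\ln(2en/T)=o\big(|C|e^{-\beta a}\big).\tag{5}$$

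Let $\Omega^*$ be the set of Lipschitz functions $f:V\to\mathbb Z$ with $f(U)\subseteq[0,K]$. A *defect* is a candidate with value outside $[0,K]$. It is a *pit* if its value is $-1$, and a *peak* if its value is $K+1$. We call $f$ *simple* if it has at most $\ln n$ defects, all of them pits or peaks, with pairwise disjoint neighborhoods. The *pattern* $\Pi$ of a simple function records its pits and peaks, and $|\Pi|$ is their total number.

Give each function the mass $q^n$. Under the uniform law $P_\Pi$ on the functions with pattern $\Pi$, the values at the non-defects are independent. They are uniform on $\{0,\dots,K-1\}$ next to a pit, on $\{1,\dots,K\}$ next to a peak, and on $\{0,\dots,K\}$ elsewhere. These functions therefore have total mass $\gamma^{|\Pi|}$.

**Lemma 17.** *With probability $1-o(1)$ over $G$, a uniform member of $\Omega^*$ is simple and has a pit with probability at least $1-e^{-\mu}-o(1)$.*

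*Proof.* Let $Z$ be the mass of $\Omega^*$, and let $Z_s$ be the mass of the simple functions. Always $Z_s\le(1+2\gamma)^{|C|}\le e^{2\mu}$. Any $j\le\ln n$ given candidates have disjoint neighborhoods with probability at least $1-j^2d/r=1-o(1)$. Hence
$$E[Z_s]\ge(1-o(1))\sum_{j\le\ln n}\binom{|C|}{j}(2\gamma)^j=e^{2\mu}-o(1).$$

To bound $Z$, let $y$ be uniform on $\{0,\dots,K\}^U$. For $1\le j\le K$, a candidate $v$ may take the value $-j$ exactly when $y\le K-j$ on $N(v)$. It may take the value $K+j$ exactly when $y\ge j$ on $N(v)$. It has at most $K$ such extra values in all.

Let $\alpha_j$ and $\alpha'_j$ be the fractions of $U$ on which $y\le K-j$ and $y\ge j$, respectively. Averaging over $G$, and applying the inequality of arithmetic and geometric means across the $d$ parts, gives
$$E[Z]\le E_y\Big[\min\Big\{2^{|C|},\ \exp\Big(q|C|\sum_{j=1}^K\big(\alpha_j^d+(\alpha'_j)^d\big)\Big)\Big\}\Big].$$
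Both $\alpha_j$ and $\alpha_j'$ have mean $1-jq$. Let $\xi$ be the largest excess of any of these $2K$ fractions over its mean. Hoeffding's inequality [21] gives $Prob\{\xi>x\}\le2Ke^{-x^2n}$ for $x>0$. We split the expectation into three ranges.

- Suppose that $\xi\le n^{-1/8}$. Then $\alpha_1^d$ and $(\alpha_1')^d$ are at most $(1+o(1))(1-q)^d$. For $j\ge2$, both fractions are at most $(1-q)^2$. The exponent is thus at most $2\mu+o(1)$.
- Suppose that $n^{-1/8}<\xi\le q/2$. Since $\beta\le2q\ln2$, we have $(1-q/2)^d\le n^{-1/3}$. This range contributes at most $2K\exp(2n^{2/3}-n^{3/4})=o(1)$.
- The range $\xi>q/2$ contributes at most $2^{|C|}\cdot2Ke^{-q^2n/4}=o(1)$, by (5).

So $E[Z]\le e^{2\mu}+o(1)$. The nonnegative variables $Z-Z_s$ and $e^{2\mu}-Z_s$ both have expectation $o(1)$. By Markov's inequality, both are $o(1)$ with probability $1-o(1)$. Finally, the simple functions without a pit have mass at most $(1+\gamma)^{|C|}\le e^\mu$. □

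A clique vertex with value $K$ shows that none of its neighbors is a pit. The next lemma says that few candidates survive $a$ such tests, however the tests are chosen.

**Lemma 18.** *Let $\delta=\epsilon^2/16$. With probability $1-o(1)$ over $G$, the following holds uniformly for all $B\subseteq A\subseteq U$ with $|A|\le T$ and $|B|\ge q|A|-\delta T$. The number of candidates with no neighbor in $B$ and at least $a$ neighbors in $A$ is $o(|C|e^{-\beta a})$.*

*Proof.* Fix $A$ and $B$. Let $z(u)$ be $0$ on $B$, $(1+\epsilon)e^\beta$ on $A\setminus B$, and $1$ on $U\setminus A$. Since $e^\beta=1/(1-q)\le2$,
$$\sum_{u\in U}(z(u)-1)=(1+\epsilon)e^\beta(|A|-|B|)-|A|\le(\epsilon+4\delta)T.$$
For a candidate $v$, independence across the parts and (5) yield
$$E\Big[\prod_{u\in N(v)}z(u)\Big]\le e^{(\epsilon+4\delta)T/r}\le e^{(1-\epsilon)(\epsilon+4\delta)a}.$$
If $v$ is counted, this product is at least $(1+\epsilon)^ae^{\beta a}$. By Markov's inequality and $\ln(1+\epsilon)\ge\epsilon-\epsilon^2/2$, the candidate is counted with probability at most $e^{-\beta a-\epsilon^2a/4}$.

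The count $Y$ is therefore binomial with mean $\nu=o(|C|e^{-\beta a})$. From $E[e^Y]\le e^{2\nu}$ we get $Prob\{Y\ge2\nu+x\}\le e^{-x}$. There are at most $(2en/T)^T$ pairs $(A,B)$. Take $x=2T\ln(2en/T)$, and apply the union bound and (5). □

**Theorem 19** (Sharpness of the constant)**.** *For $\epsilon\in(0,1/10)$, all sufficiently large $n$, and $K\le(\ln n)^{\epsilon/2}$, there is a connected graph with $n$ vertices such that, for every wide codomain,*
$$Opt(G,m,K)\ge(1-6\epsilon)\frac{n\ln\ln n}{\ln n}.$$

*Proof.* Fix a graph satisfying Lemmas 17 and 18, and run a deterministic algorithm for $T$ steps. Fix a pattern $\Pi$. Let $v$ range over the candidates whose addition as a pit gives a pattern $\Pi+v$. We claim that, uniformly in $\Pi$ and in the algorithm,
$$\sum_vP_{\Pi+v}\{v\text{ is evaluated}\}=o(|C|).\tag{6}$$

Consider a trace of the algorithm that does not contain $v$ and contains $j$ neighbors of $v$. If one of them has value $K$, the trace is impossible under $P_{\Pi+v}$. Otherwise its probability under $P_{\Pi+v}$ is $e^{\beta j}$ times its probability under $P_\Pi$. Stop the trace just before $v$ is evaluated or just after its $a$-th neighbor is evaluated, whichever comes first. This gives
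$$P_{\Pi+v}\{v\text{ is evaluated}\}\le e^{\beta a}\big(P_\Pi\{v\text{ is evaluated}\}+P_\Pi\{\mathcal S_v\}\big),$$
where $\mathcal S_v$ is the event that at least $a$ neighbors of $v$ are evaluated and none of the first $a$ has value $K$. Summed over $v$, the first term contributes at most $e^{\beta a}T=o(|C|)$.

For the second term, let $A_t$ be the set of clique vertices evaluated in the first $t$ steps, and let $B_t$ be the subset with value $K$. Under $P_\Pi$, a newly evaluated clique vertex has value $K$ with conditional probability at least $q$, unless it is one of the at most $d\ln n$ neighbors of pits. By the Azuma–Hoeffding inequality, outside an event of probability at most $Te^{-\delta^2T/8}$,
$$|B_t|\ge q|A_t|-\delta T/2\qquad\text{for all }t\le T.\tag{7}$$

Assume (7), and cut the run into at most $3/\delta$ intervals of length at most $\delta T/2$. Suppose that $\mathcal S_v$ occurs and that the $a$-th neighbor of $v$ is evaluated in the interval $(t,t']$. Then $v$ has no neighbor in $B_t$ and at least $a$ neighbors in $A_{t'}$. Moreover, $|B_t|\ge q|A_{t'}|-\delta T$. Applying Lemma 18 to each interval shows that only $o(|C|e^{-\beta a})$ of the events $\mathcal S_v$ occur. The failure of (7) contributes at most $e^{\beta a}|C|Te^{-\delta^2T/8}=o(1)$ to the sum. This proves (6).

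Now let $f$ be uniform on $\Omega^*$. By (6), the probability that $f$ is simple and a pit is evaluated is at most
$$\frac1Z\sum_\Pi\gamma^{|\Pi|+1}\,o(|C|)=\frac{Z_s}Z\,o(\mu)=o(1).$$
If $f$ is simple and has a pit, its minimizers are exactly its pits. By Lemma 17, $Prob\{\tau\le T\}\le e^{-1/\epsilon}+o(1)$.

It remains to pass to $\mathcal L$. Since $U$ is a clique, $\mathcal L_U\subseteq\Omega^*$. The difference has mass at most $(1-q)^{|U|}2^{|C|}=o(1)$, while $Z\ge1$. The same estimate thus holds on $\mathcal L_U$. Since $diam(G)\le3$, Lemma 4 transfers it to $\mathcal L$ with a further error $o(1)$, even if the algorithm is told $b$. For large $n$, we obtain $Prob\{\tau\le T\}\le\epsilon$, and hence $E[\tau]\ge(1-\epsilon)(T+1)$. □

### 5.2 Large Lipschitz constants

For large $K$, the hard graphs consist of many short independent paths attached to an almost rigid core.

**Theorem 20** (Sharpness in $K$ and $\Delta$)**.** *There is an absolute constant $c_2>0$ with the following property. For sufficiently large $n$, in each of the two cases below, some connected graph with $n$ vertices satisfies $Opt(G,m,K)\ge c_2\,n\ln\kappa/\ln n$ for every wide codomain.*

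1. *$K\ge3$ and $\kappa=\min\{K,n\}$.*
2. *$\kappa=\min\{K,\Delta_0,n\}\ge\ln^8n$, and the graph is required to have maximum degree at most $\Delta_0$.*

*Proof.* We first build a core with at most $n/2$ vertices, some of which are *hubs*. In case 1, the core is a single hub. In case 2, let $D=\lfloor\sqrt\kappa/2\rfloor$. Take a balanced binary tree on $\lceil n/D^2\rceil$ hubs, and replace each of its edges by $D$ internally disjoint paths of length two.

Let $\ell=\lceil5\ln n/\ln\kappa\rceil\ge5$. Arrange the remaining vertices into $R\ge\lfloor n/(2\ell)\rfloor$ paths of $\ell$ vertices, called *legs*, and at most one shorter leg. Join one end of each leg to a hub. In case 2, attach at most $D^2$ legs to each hub, so that all degrees are at most $D^2+3D\le\Delta_0$.

By Lemma 4, at the cost of a factor 2 we may take $f$ uniform among the Lipschitz functions that vanish at the root hub. The increments along the legs are independent and uniform on $\{-K,\dots,K\}$, and they are independent of the core.

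*The core is almost rigid.* In case 1, put $H=0$. In case 2, the difference between a hub and its parent equals $x$ with probability proportional to $(2K+1-|x|)_+^D$. Shifting the sum over $x$ shows that this difference is at least $y$ with probability at most $e^{-Dy/(2K+1)}$. Take $y=\lceil6K\ln n/D\rceil$ and $H=y\lceil\log_2n\rceil$, so that $(H+1)/K=O(\kappa^{-1/4})$. In both cases, all hubs have values in $[-H,H]$ with probability at least $1-2/n$, and
$$\frac{e(2H+2)}{2K+1}\le\kappa^{-1/5}.\tag{8}$$
Condition on such values of the core, and reveal them to the algorithm.

*About one leg reaches a suitable level.* Let $\Gamma(j)$ be the probability that a sum of $\ell$ independent uniform variables on $\{0,\dots,2K\}$ is at most $j$. Then $(2K+1)^\ell\Gamma(j)$ counts the nonnegative integer vectors $(z_0,\dots,z_\ell)$ with sum $j$ and $z_1,\dots,z_\ell\le2K$. Marking one of the $j+1$ units in a vector of sum $j+1$, and then removing it, shows that
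$$(j+1)\Gamma(j+1)\le(j+1+\ell)\Gamma(j).\tag{9}$$
For $j_0=\ell(2H+1)$, inequality (8) gives
$$\Gamma(j_0)\le\binom{j_0+\ell}{\ell}(2K+1)^{-\ell}\le\kappa^{-\ell/5}\le\frac1n.$$
Let $j\ge j_0$ be the largest integer with $\Gamma(j)\le1/R$. By (9),
$$1/R<\Gamma(j+1)\le\Gamma(j+1+2H)\le e/R.$$

Call a leg *deep* if it contains a value at most $x^*:=j+1+H-K\ell$. The far end of a full leg has such a value with probability between $1/R$ and $e/R$. By Lévy's inequality [22], the minimum of a symmetric walk is at most a given level with at most twice the probability that its endpoint is. So every leg is deep with probability at most $2e/R$. This includes the shorter leg, which can be extended to a full one.

We also have $x^*<-H-K$. Otherwise $\Gamma(K\ell-K)\le e/R$. But $\Gamma(K\ell-K)\ge1/16$, since the first two increments sum to at most $-K$ with probability at least $1/8$, and the others have a nonpositive sum with probability at least $1/2$. This is a contradiction for large $n$. Thus every core value exceeds $x^*$.

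*That leg is hard to find.* With probability at least $1-1/e$, some leg is deep, and then all minimizers lie on deep legs. A leg visited for the first time is independent of everything seen before. The first $\lfloor R/20\rfloor$ evaluations therefore touch a deep leg with probability at most $e/10$. Since $1-1/e-e/10>1/3$, we conclude that $E[\tau]=\Omega(R)=\Omega(n\ln\kappa/\ln n)$. □

### 5.3 The size of the free lunch

**Theorem 21** (Optimization time of DLC)**.** *As $n\to\infty$, the following statements hold.*

1. *If $\ln K=o(\ln\ln n)$, in particular if $K$ is fixed, then*
$$Opt(n,K)=(1+o(1))\,\frac{n\ln\ln n}{\ln n}.$$
2. *Uniformly in $K\ge1$,*
$$Opt(n,K)=\Theta\left(n\min\left\{1,\frac{\ln(K\ln n)}{\ln n}\right\}\right).$$
3. *Over wide codomains and connected graphs of maximum degree at most $\Delta_0$, where $2\le\Delta_0\le n$, the supremum of $Opt(G,m,K)$ is $o(n)$ if and only if $\kappa:=\min\{K,\Delta_0\}=n^{o(1)}$. It is $\Theta(n\ln\kappa/\ln n)$ whenever $\kappa\ge\ln^8n$.*

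*Proof.* The upper bounds follow from Theorems 13 and 14 and from $Opt\le n$. For the lower bound in statement 1, let $\epsilon\to0$ in Theorem 19. For statement 2, use Theorem 19 with $\epsilon=1/20$ if $K\le(\ln n)^{1/40}$. Otherwise $\ln(K\ln n)\le41\ln K$, and case 1 of Theorem 20 applies. Case 2 of Theorem 20 gives the lower bounds in statement 3. □

## 6 Conclusions

We determined how much the similarity of neighboring values is worth, on the hardest search space, when the goal is to locate a global optimum. For a fixed Lipschitz constant, evaluating a fraction $(1+o(1))\ln\ln n/\ln n$ of the space suffices on average, whatever the neighborhood structure, and no smaller fraction suffices in general. On wide codomains, a vanishing fraction is guaranteed unless the Lipschitz constant and the degree are both polynomially large in $n$. This supports the thesis of Jiang and Chen that continuity alone gives a general advantage, now for the optimization time and on every graph. It also limits the thesis, since any larger guarantee must use more information about the search space.

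Two questions remain. The degree bound has been shown to be tight only for $\min\{K,\Delta\}\ge\ln^8n$, and we do not know whether the factor $\ln\ln n$ is needed on graphs of bounded degree. We also do not know whether the leading constant 1 can be attained with polynomial computational overhead.
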